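\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{Specification Tests of Growing Order\\ for Nonlinear Dynamic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic model can be checked with the empirical process of $p$ consecutive probability integral transforms. Kheifets (2015) found its limit under parameter estimation for $p=2$. We treat all orders $p\le p_n$ jointly, where $p_n^3\log n=o(n)$. For regular models, under the null and local alternatives, the processes divided by weights $w_p$ converge to a tight limit if and only if $w_p/\sqrt{p\log p}\to\infty$. The reason is that the Kolmogorov--Smirnov statistic of overlapping $p$-tuples has size $\sqrt{p\log p}$, whereas that of independent tuples has size $\sqrt p$. The effect of estimation is at most of order $\sqrt p$. With the critical weights, the parametric bootstrap has the correct asymptotic level although the process is not tight. The resulting test attains the separation rate $\sqrt{p\log p/n}$ without knowing $p$, and no test has a better rate even when $p$ is known.
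\end{abstract}

\section{INTRODUCTION}

This paper studies goodness-of-fit tests for time series that examine many consecutive observations jointly. We observe real variables $Y_1,\dots,Y_n$ and write $\Omega_t$ for the $\sigma$-field generated by $Y_{t-1},Y_{t-2},\dots$. A model is a family of conditional distribution functions $F_t(\cdot|\theta)=F_t(\cdot|\Omega_t,\theta)$, $\theta\in\Theta\subset\R^L$. The hypothesis of interest is

\medskip
$H_0$: There is $\theta_0\in\Theta$ such that, for every $t$, $F_t(\cdot|\theta_0)$ is the distribution function of $Y_t$ given $\Omega_t$.
\medskip

For continuous distributions, $H_0$ makes the transforms $F_t(Y_t|\theta_0)$ independent and uniform (Rosenblatt, 1952). Bai (2003) tests their marginal distribution. Kheifets (2015) tests uniformity and independence together, through the empirical process of $p$ consecutive transforms. We call $p$ the order. His main result is the limit of this process for $p=2$ with estimated parameters, together with a bootstrap approximation. He observes that in principle all orders should be aggregated, and leaves the choice of orders and weights open.

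Related limit theorems, such as those of Delgado (1996), Ghoudi and R\'emillard (2018) and Kheifets (2018), also keep the order fixed. Hong (2000) uses all lags, but only through pairs. Bierens and Wang (2017), following Bierens (1984), obtain consistency by adding integrated statistics of all orders with summable weights. We know of no earlier result that identifies the admissible weights for the Kolmogorov--Smirnov statistics, or the size of the deviations detectable at a growing order.

We answer both questions for orders up to nearly $n^{1/3}$. The answers involve
\[
\ell_p=\sqrt{p\log(ep)}.
\]
Our main result, Theorem \ref{main}, extends Kheifets's theorem to all these orders jointly, and shows that in regular models weights $w_p$ are admissible exactly when $w_p/\ell_p\to\infty$. Its smoothness conditions are weaker than his even for $p=2$. We then show that the test with $w_p=\ell_p$ can be bootstrapped and is rate optimal at all these orders at once.

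The main difficulty is present even when parameters are known. The statistic is then a multiple of the star discrepancy of the overlapping $p$-tuples of an iid sequence. For $n$ independent points the expected discrepancy has order $\sqrt{p/n}$ (Heinrich et al., 2001; Doerr, 2014). Splitting the overlapping tuples into $p$ independent samples gives only the bound $Cp/\sqrt n$. We prove that the true order is $\ell_p/\sqrt n$. The logarithm comes from a search over frequencies, as it does for the norm of a random Toeplitz matrix (Meckes, 2007).

Section 2 defines the test and Section 3 states its properties. Section 4 gives primitive conditions and examples, and Section 5 concludes. The appendices contain the proofs.

\section{THE NEW TEST}

For a sequence $U_t$ in $[0,1]$ and $r\in[0,1]^p$ put
\[
J_t(r)=\prod_{j=1}^pI(U_{t-j+1}\le r_j),\qquad \Pi(r)=r_1\cdots r_p,
\]
\[
V_{pn}(r)=\frac1{\sqrt{n-p+1}}\sum_{t=p}^n\{J_t(r)-\Pi(r)\}.
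\]
Given an estimator $\hat\theta$, let $\hat V_{pn}$ be this process computed from $\hat U_t=F_t(Y_t|\hat\theta)$. Write $\|\cdot\|$ for the supremum norm. Our statistic is
\begin{equation}\label{Tn}
T_n=\int_0^1\hat V_{1n}(r)^2\,dr+\max_{1\le p\le p_n}\frac{\|\hat V_{pn}\|}{\ell_p}.
\end{equation}
Setting $r_j=1$ removes a lag, so the maximum covers every subset of lags in a window of length $p_n$. The integral ensures that the limiting laws of $T_n$ have no atoms.

Let $R_n(\cdot|\theta)$ be the distribution function of $T_n$ when the data follow the model with parameter $\theta$. We use the parametric bootstrap, as do Andrews (1997) and Kheifets (2015).
\begin{description}
\item[\textsc{Step 1.}] Compute $\hat\theta$ and $T_n$.
\item[\textsc{Step 2.}] Find $R_n(\cdot|\hat\theta)$ by simulating the fitted model, re-estimating the parameter in each simulated sample.
\item[\textsc{Step 3.}] Reject at level $\alpha\in(0,1)$ if $R_n(T_n|\hat\theta)>1-\alpha$.
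\end{description}
The theory below treats $R_n(\cdot|\hat\theta)$ as known exactly.

\section{ASYMPTOTIC PROPERTIES}

Let $G_{nt}$ be the true conditional distribution function of $Y_t$, which may depend on $n$, and let $\theta_n\to\theta_0$ be nonrandom, with $\theta_0$ interior to $\Theta$. The null corresponds to $\theta_n=\theta_0$ and $G_{nt}=F_t(\cdot|\theta_0)$. Other choices describe local alternatives and bootstrap samples. Suprema are assumed measurable. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{as}\label{a1}
The functions $G_{nt}$ and $F_t(\cdot|\theta)$ are continuous and increase strictly from $0$ to $1$ on a common interval.
\end{as}

Then $U_t=G_{nt}(Y_t)$ is uniform and independent of $\Omega_t$. For fixed $p$, the process $V_{pn}$ built from these variables converges weakly to a centered continuous Gaussian process $V_{p\infty}$ with
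\begin{equation}\label{cov}
\cov(V_{p\infty}(r),V_{p\infty}(s))=\sum_{h\in\Z}\cov(J_0(r),J_h(s)).
\end{equation}
Indeed, the summands are finitely dependent, and each residue class of $t$ modulo $p$ gives an ordinary, hence asymptotically equicontinuous, uniform empirical process. Our first result describes the dependence on $p$.

\begin{prop}\label{size}
Let $U_t$ be iid uniform.
\begin{itemize}
\item[(a)] If $p\le n/2$, then $E\|V_{pn}\|\le C(\ell_p+p^2n^{-1/2}\log n)$.
\item[(b)] If $\ell_p^2\le n/2$, then $P(\|V_{pn}\|\le c\ell_p)\le C/\log(ep)$.
\end{itemize}
\end{prop}

To account for estimation, define for $s\in[0,1]$ and $u\in\R^L$
\[
U_t(u)=F_t(Y_t|\theta_n+u/\sqrt n),\qquad
\eta_t(s,u)=G_{nt}\big(F_t^{-1}(s|\theta_n+u/\sqrt n)\big).
\]
Thus $U_t=\eta_t(U_t(u),u)$, and $U_t(u)\le s$ if and only if $U_t\le\eta_t(s,u)$. Let $J_t(r,u)$ be $J_t(r)$ computed from the $U_t(u)$. Put $r^-=(r_2,\dots,r_p)$; empty products equal one.

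\begin{as}\label{a2}
There are $\gamma\in[1/2,1]$ and continuous functions $k_p:[0,1]^p\to\R$ and $g_p:[0,1]^p\to\R^L$ such that the following hold for every $M<\infty$, with $u,v$ ranging over the ball of radius $M$.
\begin{itemize}
\item[(a)] The variables $\delta_t=\sup_{s,u}|(1-\eta_t(s,u))^\gamma-(1-s)^\gamma|$ satisfy $\sum_{t=1}^n\delta_t^2=O_P(1)$.
\item[(b)] For some $b>0$,
\[
\sup_s\frac1{\sqrt n}\sum_{t=1}^n\sup_{|u-v|\le n^{-b}}|\eta_t(s,u)-\eta_t(s,v)|=o_P(1).
\]
\item[(c)] For each fixed $p$,
\[
\sup_{r,u}\Big|\frac1{\sqrt n}\sum_{t=p}^n\{\eta_t(r_1,u)-r_1\}J_{t-1}(r^-,u)-k_p(r)-g_p(r)'u\Big|=o_P(1).
\]
\end{itemize}
\end{as}

No uniformity in $p$ is assumed. The regular case is $\gamma=1/2$. By the triangle inequality, $\delta_t$ is then at most the largest $L^2$ distance between the root densities of $G_{nt}$ and $F_t(\cdot|\theta_n+u/\sqrt n)$, so (a) follows from a Hellinger condition.

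Under the null, Assumption 3.2 of Kheifets (2015) implies ours for $p\le2$, with $\gamma=1$. His (a) and (b) give ours. His (d), used first with $r_2=1$, gives our (c). His (c) is not needed. We also replace his bound on $\max_t\delta_t$ by a bound on the sum of squares, which admits unbounded regressors.

\begin{as}\label{a3}
The vector $\hat u=\sqrt n(\hat\theta-\theta_n)$ and any finite collection of the variables $V_{pn}(r)$ converge jointly in distribution to a Gaussian limit. The limit of $\hat u$, which need not be centered, is denoted $\psi_\infty$.
\end{as}

This is the usual consequence of a linear expansion of $\hat\theta$. Define
\[
\bar g_p(r)=\sum_{j=1}^pr_1\cdots r_{j-1}\,g_{p-j+1}(r_j,\dots,r_p),
\]
define $\bar k_p$ from the $k_p$ in the same way, and put
\[
\hat V_{p\infty}=V_{p\infty}+\bar g_p'\psi_\infty+\bar k_p .
\]
The last term is the drift under a local alternative and vanishes under the null.

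\begin{prop}\label{est}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(a)] For each $p$, $\|\hat V_{pn}-V_{pn}-\bar g_p'\hat u-\bar k_p\|=o_P(1)$. This uses Assumption \ref{a2}(c) only up to order $p$. Hence $\hat V_{pn}\Rightarrow\hat V_{p\infty}$, jointly for any finite set of orders.
\item[(b)] $\displaystyle \Xi_n:=\max_{p\le n/2}\frac{\|\hat V_{pn}-V_{pn}\|}{p^\gamma+p^2n^{-1/2}\log n}=O_P(1)$.
\end{itemize}
\end{prop}

\begin{as}\label{a4}
$p_n\to\infty$ and $p_n^3\log n=o(n)$.
\end{as}

For positive weights $w_p$, let $W_n(p,r)=I(p\le p_n)\hat V_{pn}(r)/w_p$. We view $W_n$ as an element of the space of bounded functions on $\{(p,r):p\ge1,\ r\in[0,1]^p\}$ with the supremum norm.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{itemize}
\item[(a)] If $w_p/(\ell_p+p^\gamma)\to\infty$, then $W_n\Rightarrow W$, where $W(p,r)=\hat V_{p\infty}(r)/w_p$ is tight. Hence $\Gamma(W_n)\to_d\Gamma(W)$ for every continuous functional $\Gamma$.
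\item[(b)] Let $\gamma=1/2$. Then $W_n$ converges weakly to a tight limit if and only if $w_p/\ell_p\to\infty$. Moreover, $\|W_n\|=O_P(1)$ if and only if $\inf_pw_p/\ell_p>0$.
\end{itemize}
\end{theorem}

The term $p^\gamma$ is needed. Let $1/2<\gamma<1$, suppose that no parameter is estimated, and take the mixture alternative $\eta_t(s)=(1-n^{-1/2})s+n^{-1/2}\{1-(1-s)^{1-\gamma}\}$. Then $\delta_t\le n^{-1/2}$, and at $r_1=\dots=r_p=1-1/p$ the drift is $-(p^\gamma-1)(1-1/p)^{p-1}$.

We turn to power. Put $U_t^\circ=F_t(Y_t|\theta_n)$ and define $J_t^\circ$ and $V_{pn}^\circ$ from these variables. Given $q_n\le p_n$, call a sequence of data distributions \emph{regular of order $q_n$} if:
\begin{itemize}
\item[(R1)] $\hat u=O_P(1)$, and Assumption \ref{a2}(a) holds with $\gamma=1/2$ and with $F_t(\cdot|\theta_n)$ in place of $G_{nt}$ in the definition of $\eta_t$;
\item[(R2)] for a constant $\kappa$, the density of $U_t^\circ$ given $\Omega_t$ lies in $[1/\kappa,\kappa]$;
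\item[(R3)] $\sup_{r\in[0,1]^{q_n}}\var(\sum_{t=q_n}^nJ_t^\circ(r))=O(nq_n)$.
\end{itemize}
Uniformly summable strong mixing coefficients of $U_t^\circ$ suffice for (R3). We measure the misspecification by the Kolmogorov distance
\[
\Delta_n=\sup_{r\in[0,1]^{q_n}}\Big|\frac1{n-q_n+1}\sum_{t=q_n}^nEJ_t^\circ(r)-\Pi(r)\Big|.
\]

\begin{prop}\label{power}
Under Assumptions \ref{a1} and \ref{a4}, $T_n\to\infty$ in probability in each of the following cases.
\begin{itemize}
\item[(a)] The sequence is regular of order $q_n$ and $\sqrt n\,\Delta_n/\ell_{q_n}\to\infty$.
\item[(b)] The estimator converges in probability to a pseudo-true value $\theta_0$, the sequence $U_t^\circ=F_t(Y_t|\theta_0)$ is stationary and ergodic but not iid uniform, and $n^{-1}\sum_t|\hat U_t-U_t^\circ|=o_P(1)$.
\end{itemize}
\end{prop}

For bounded $q_n$ the rate in (a) is the parametric one. For growing $q_n$ it cannot be improved, even by a test that knows $q_n$ and $\theta_0$.

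\begin{prop}\label{lower}
Let Assumptions \ref{a1}--\ref{a4} hold under the null with $\gamma=1/2$. Let $q_n\to\infty$, $q_n\le p_n$ and $\eps>0$. For any sequence of tests of asymptotic level at most $\alpha$ at $\theta_0$, there is a regular sequence of order $q_n$, with $\Delta_n\ge c\ell_{q_n}/\sqrt n$ for large $n$, along which the upper limit of the power is at most $\alpha+\eps$.
\end{prop}

By Theorem \ref{main}(b), the process behind $T_n$ has no tight limit. The bootstrap therefore cannot be justified by the continuous mapping theorem. It works because the high orders contribute an almost nonrandom quantity that is the same for all parameter values.

\begin{as}\label{a5}
For every sequence $\theta_n\to\theta_0$, Assumptions \ref{a1}--\ref{a3} hold with $G_{nt}=F_t(\cdot|\theta_n)$ and $\gamma=1/2$, and the law of $(\hat V_{p\infty})_{p\ge1}$ does not depend on the sequence.
\end{as}

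\begin{prop}\label{boot}
Let Assumptions \ref{a4} and \ref{a5} hold. Under the null, $\sup_x|R_n(x|\hat\theta)-R_n(x|\theta_0)|=o_P(1)$ and the rejection probability tends to $\alpha$. Under the alternatives of Proposition \ref{power} it tends to one.
\end{prop}

\section{SUFFICIENT CONDITIONS AND EXAMPLES}

For stationary models, Assumption \ref{a2} follows from a bound on the gradient.

\begin{prop}\label{prim}
Let Assumption \ref{a1} hold, let $(U_t)_{t\in\Z}$ be iid uniform, and let $\Theta_0$ be a closed ball centered at $\theta_0$. Suppose that for each $\vartheta\in\Theta_0$ the equations $F_t(Y_t|\vartheta)=U_t$ have a solution with $Y_t$ a function of $U_t,U_{t-1},\dots$, and that along this solution
\[
\nabla_\theta F_t(y|\theta)=d_t(F_t(y|\theta),\theta,\vartheta),\qquad |d_t(s,\theta,\vartheta)|\le\xi_t\sqrt{1-s}.
\]
Here $d_t$ is continuous on $[0,1]\times\Theta_0^2$, the pair $(d_t,\xi_t)$ is a time-invariant function of $U_{t-1},U_{t-2},\dots$, and $E\xi_t^2<\infty$. Then, for all $\theta_n\to\theta_0$ and $G_{nt}=F_t(\cdot|\theta_n)$, Assumption \ref{a2} holds with $\gamma=1/2$, $k_p=0$ and
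\[
g_p(r)=-E\{d_t(r_1,\theta_0,\theta_0)J_{t-1}(r^-)\}.
\]
\end{prop}

When the density can be differentiated under the integral, the Cauchy--Schwarz inequality gives the bound on $d_t$ for any $\xi_t^2$ that dominates the trace of the conditional Fisher information.

Consider the Gaussian autoregression $F_t(y|\theta)=\Phi((y-\mu-\rho Y_{t-1})/\sigma)$ with $|\rho_0|<1$. With $z=\Phi^{-1}(s)$ we have $d_t=-\sigma^{-1}\Phi'(z)(1,Y_{t-1},z)'$. So $\xi_t$ can be a multiple of $1+\sup_\vartheta|Y_{t-1}|$. Along any $\theta_n\to\theta_0$, least squares gives $\hat u=n^{-1/2}\sum_t\psi_t+o_P(1)$, with one stationary square integrable martingale difference sequence $\psi_t$. The martingale central limit theorem and the approximation in the proof of Proposition \ref{size} give Assumption \ref{a3}. Thus Assumption \ref{a5} holds. This model violates Assumption 3.2(a) of Kheifets (2015), because $\max_{t\le n}|Y_t|\to\infty$.

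Multivariate models need no separate theory. Stacking the coordinates of the observations as in Kheifets (2018) gives a univariate model, and Assumptions \ref{a1}--\ref{a5}, which do not require stationarity, can be imposed on the stacked series.

\section{CONCLUSION}

In regular models, the single sequence $\sqrt{p\log p}$ determines the size of the statistic of order $p$, the weights under which all orders converge jointly, and the smallest detectable deviation. Our upper bound matches the lower bound for $p^3\log n=O(n)$, and we do not know whether the same order persists beyond that range. The constants are not optimized. Exact evaluation of the supremum is expensive for large $p$, and we have not studied computation or finite sample performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andrews, D. (1997). A conditional Kolmogorov test. \emph{Econometrica} 65, 1097--1128.

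Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Rev. Econ. Stat.} 85, 531--549.

Bierens, H. (1984). Model specification testing of time series regressions. \emph{J. Econometrics} 26, 323--353.

Bierens, H. and L. Wang (2017). Weighted simulated integrated conditional moment tests for parametric conditional distributions of stationary time series processes. \emph{Econometric Rev.} 36, 103--135.

Boedihardjo, M. (2024). Injective norm of random tensors with independent entries. arXiv:2412.21193.

Dai, G. and K. Wang (2026). Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813.

Delgado, M. (1996). Testing serial independence using the sample distribution function. \emph{J. Time Ser. Anal.} 17, 271--285.

Doerr, B. (2014). A lower bound for the discrepancy of a random point set. \emph{J. Complexity} 30, 16--20.

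Freedman, D. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Friedman, J., J. Kahn and E. Szemer\'edi (1989). On the second eigenvalue of random regular graphs. \emph{Proc. 21st STOC}, 587--598.

Ghoudi, K. and B. R\'emillard (2018). Serial independence tests for innovations of conditional mean and variance models. \emph{TEST} 27, 3--26.

Gordin, M. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

Heinrich, S., E. Novak, G. Wasilkowski and H. Wo\'zniakowski (2001). The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96, 279--302.

Hong, Y. (2000). Generalized spectral tests for serial dependence. \emph{J. R. Stat. Soc. B} 62, 557--574.

Ingster, Yu. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kheifets, I. (2015). Specification tests for nonlinear dynamic models. \emph{Econometrics J.} 18, 67--94. arXiv:1410.3533.

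Kheifets, I. (2018). Multivariate specification tests based on a dynamic Rosenblatt transform. \emph{Comput. Statist. Data Anal.} 124, 1--14.

Koul, H. and M. Ossiander (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. \emph{Ann. Statist.} 22, 540--562.

McDiarmid, C. (1989). On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188.

Meckes, M. (2007). On the spectral norm of a random Toeplitz matrix. \emph{Electron. Commun. Probab.} 12, 315--325.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.

Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\section*{Appendix A: General bounds}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

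We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and use four standard facts.
\begin{itemize}
\item[(F1)] \emph{Majorizing measures} (Talagrand, 2014, Theorem 2.4.1). For a finite centered Gaussian family $(X_a)_{a\in\cA}$ there are maps $\varphi_k:\cA\to\cA$, $k\ge0$, with at most $2^{2^k}$ values and equal to the identity once $2^{2^k}\ge|\cA|$, such that for every $a$
\[
\sum_{k\ge1}2^{k/2}\|X_{\varphi_ka}-X_{\varphi_{k-1}a}\|_2\le CE\max_b|X_b|.
\]
\item[(F2)] For $k\ge0$ let $\mathcal X_k$ be a set of at most $2^{2^{k+1}}$ random variables with finite moments. There is $\Upsilon$ with $E\Upsilon\le C$ such that $|X|\le\Upsilon\|X\|_{2^{k+2}}$ for all $k$ and $X\in\mathcal X_k$. Indeed, by Markov's inequality the supremum of the ratios exceeds $x\ge2$ with probability at most $\sum_k(\sqrt2/x)^{2^{k+2}}\le Cx^{-4}$.
\item[(F3)] \emph{Gaussian concentration.} If $X$ is the largest absolute value in a finite centered Gaussian family with variances at most $\sigma^2$, then $P(X>EX+x)\le e^{-x^2/(2\sigma^2)}$.
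\item[(F4)] For events $B_i\in\mathcal F_i$ in a filtration, $\sum_iI(B_i)\le2\sum_iP(B_i|\mathcal F_{i-1})+x$ with probability at least $1-e^{-x}$. This holds because $\exp\sum_i\{I(B_i)-2P(B_i|\mathcal F_{i-1})\}$ is a supermartingale.
\end{itemize}

Let $N\ge2$ and $H=\R^{\Z_N}\otimes L^2(0,\infty)$, with norm $|\cdot|$. Let $S$ be the cyclic shift of the basis vectors $e_j$ of $\R^{\Z_N}$. On $H^{\otimes q}$ it acts on all factors at once. For $a\in[0,\infty)^N$ put
\[
x_a=\sum_je_j\otimes1_{[0,a_j]},\qquad |x_a|^2=|a|_1=\sum_ja_j .
\]
Let $Z_q$ be a linear centered Gaussian process on $H^{\otimes q}$ with
\[
EZ_q(z)Z_q(z')=\sum_{h\in\Z_N}\langle z,S^hz'\rangle.
\]
It is obtained by evaluating an isonormal process at $N^{-1/2}\sum_hS^hz$. Its law is invariant under permutations of the factors.

\begin{lem}\label{tensor}
If $\cA$ is a finite set of vectors with $|a|_1\le1$, then for all $q\ge1$
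\[
E\max_{a\in\cA}|Z_q(x_a^{\otimes q})|\le Cq^4\sqrt{N\log N}.
\]
\end{lem}

The proof groups Fourier coefficients by size, a device familiar from random matrix theory (Friedman et al., 1989). Related bounds for Gaussian tensors over Euclidean balls are given by Boedihardjo (2024) and Dai and Wang (2026). Here the supremum over the unit ball of $H$ is infinite, so the special form of $x_a$ must be used.

\begin{proof}
\emph{Step 1: linear bounds.} Let $B_1,\dots,B_N$ be arbitrarily dependent Brownian motions with variance parameters at most $\sigma^2$. For $\lambda>0$ we have $E\sup_s(|B_j(s)|-\lambda s)\le\sigma^2/\lambda$, since each one-sided supremum is exponential with mean at most $\sigma^2/(2\lambda)$. Taking $\lambda=\sigma\sqrt N$ gives
\begin{equation}\label{bm}
E\max_{a\in\cA}\Big|\sum_jB_j(a_j)\Big|\le\lambda+N\sigma^2/\lambda=2\sigma\sqrt N.
\end{equation}
For $x\in H$ let $\hat x(\omega)$, $\omega\in\Z_N$, be its unitary discrete Fourier transform, with values in complex $L^2(0,\infty)$. Put $[x]=\max_\omega|\hat x(\omega)|$. For $\zeta\in H^{\otimes(q-1)}$, the spectral decomposition of $S$ gives $\langle\zeta,S^h\zeta\rangle=\sum_\omega\nu(\omega)e^{2\pi\mathrm ih\omega/N}$, where $\nu\ge0$ has total mass $|\zeta|^2$. Therefore
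\begin{equation}\label{variance}
EZ_q(x\otimes\zeta)^2=N\sum_\omega|\hat x(\omega)|^2\nu(\omega)\le N[x]^2|\zeta|^2 .
\end{equation}
For a symmetric set $\Lambda=-\Lambda\subset\Z_N$, let $P_\Lambda$ be the real orthogonal projection onto these frequencies. Let $\mathcal W$ be isonormal on $H$. As functions of $s$, the processes $\mathcal W(P_\Lambda e_j\otimes1_{[0,s]})$ and $Z_q((P_\Lambda e_j\otimes1_{[0,s]})\otimes\zeta)$ are Brownian motions. The first has variance parameter $|\Lambda|/N$. The second has variance parameter at most $|\zeta|^2$, by \eqref{variance}. Hence \eqref{bm} gives
\begin{equation}\label{lin}
E\max_a|\mathcal W(P_\Lambda x_a)|\le2\sqrt{|\Lambda|},\qquad
E\max_a|Z_q(P_\Lambda x_a\otimes\zeta)|\le2\sqrt N|\zeta|.
\end{equation}
This proves the lemma for $q=1$. Assume now $q\ge2$.

\emph{Step 2: fixed frequency sets.} Fix $m\ge1$, $0<\beta\le5$ and symmetric sets $\Lambda_1,\dots,\Lambda_q$ with $|\Lambda_i|\le m$ for $i\ge2$. Let $\cA'$ consist of the $a\in\cA$ for which $[P_{\Lambda_1}x_a]$ and $[P_{\Lambda_2}x_a]$ are at most $\beta/\sqrt m$. Put
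\[
X=\max_{a\in\cA'}|Z_q(P_{\Lambda_1}x_a\otimes\dots\otimes P_{\Lambda_q}x_a)|,
\]
with $X=0$ if $\cA'$ is empty. We claim that
\begin{equation}\label{block}
EX\le Cq^{3/2}\beta\sqrt N,\qquad P(X>EX+y\beta^2\sqrt N)\le e^{-my^2/2}.
\end{equation}
Write $\zeta_a=\bigotimes_{i\ge2}P_{\Lambda_i}x_a$. For $a\in\cA'$ we have $|\zeta_a|\le|P_{\Lambda_2}x_a|\le\beta$. So the tail bound follows from \eqref{variance} and (F3).

For the mean, telescoping gives $|\zeta_a-\zeta_b|^2\le q\sum_{i\ge2}|P_{\Lambda_i}(x_a-x_b)|^2$. The right side is the variance of the increment of $\sqrt q\sum_{i\ge2}\mathcal W_i(P_{\Lambda_i}x_a)$, with independent isonormal $\mathcal W_i$. By \eqref{lin} and (F1), there are maps $\varphi_k$ on $\cA'$ with
\[
\sum_{k\ge1}2^{k/2}|\zeta_{\varphi_ka}-\zeta_{\varphi_{k-1}a}|\le Cq^{3/2}\sqrt m .
\]
Let $\Psi(\zeta)=\max_{b\in\cA'}|Z_q(P_{\Lambda_1}x_b\otimes\zeta)|$. This is subadditive in $\zeta$. By \eqref{variance}, \eqref{lin} and (F3),
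\[
\|\Psi(\zeta)\|_s\le C\sqrt N\,(1+\beta\sqrt{s/m})\,|\zeta|,\qquad s\ge1.
\]
Let $k_0\ge0$ be the least integer with $2^{k_0}\ge m/\beta^2$, so that $1\le\beta^22^{k_0}/m\le25$. By (F2), simultaneously for all $a\in\cA'$,
\begin{align*}
\Psi(\zeta_a)&\le\Psi(\zeta_{\varphi_{k_0}a})+\sum_{k>k_0}\Psi(\zeta_{\varphi_ka}-\zeta_{\varphi_{k-1}a})\\
&\le C\Upsilon\sqrt N\Big(\beta+\frac\beta{\sqrt m}\sum_{k>k_0}2^{k/2}|\zeta_{\varphi_ka}-\zeta_{\varphi_{k-1}a}|\Big)\le C\Upsilon q^{3/2}\beta\sqrt N.
\end{align*}
Since $X\le\max_{a\in\cA'}\Psi(\zeta_a)$, the claim follows.

\emph{Step 3: decomposition.} Fix $a\in\cA$. Order the sets $\{\omega,-\omega\}$ by decreasing $|\hat x_a(\omega)|$. Call these values $v_1\ge v_2\ge\dots$, continued by zeros. Let $K=\lceil\log_2(N+1)\rceil$, and let $\Lambda^k$ be the union of the first $2^k-1$ sets. Then $\Lambda^0=\emptyset$, $\Lambda^K=\Z_N$ and $|\Lambda^k|\le m_k:=2^{k+1}$.

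Since $\sum v_i^2\le1$, monotonicity gives $\sum_{k\ge1}m_kv_{2^{k-1}}^2\le8$. Let $\beta_k$ be the least positive multiple of $K^{-1/2}$ that is at least $\sqrt{m_k}\,v_{2^{k-1}}$. Then
\begin{equation}\label{beta}
\sum_{k=1}^K\beta_k^2\le18,\qquad\sum_{k=1}^K\beta_k\le\sqrt{18K},\qquad
|\hat x_a(\omega)|\le\frac{\beta_k}{\sqrt{m_k}}\ \text{ for }\omega\notin\Lambda^{k-1}.
\end{equation}
Expand every factor of $x_a^{\otimes q}$ as $\sum_kP_{\Lambda^k\setminus\Lambda^{k-1}}x_a$, and call $k$ the level of the factor. In each term rank the factors by level, breaking ties in favor of the larger position. Group the terms by the position $i$ of the highest factor, the position $l$ of the second highest, and the level $k$ of the latter. Each group sums to a single tensor product of projections of $x_a$, with the following frequency sets:
\begin{itemize}
\item at position $l$, the set $\Lambda^k\setminus\Lambda^{k-1}$;
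\item at position $i$, the complement of $\Lambda^{k-1}$ if $i>l$, and of $\Lambda^k$ if $i<l$;
\item at any other position $j$, the set $\Lambda^k$ if $j<l$, and $\Lambda^{k-1}$ if $j>l$.
\end{itemize}
Move positions $i,l$ to $1,2$. By \eqref{beta}, the contribution of the group is at most a variable $X$ of Step 2, with $m=m_k$ and $\beta=\beta_k$. This variable depends on $a$ only through $(\Lambda^{k-1},\Lambda^k,\beta_k)$. That triple has at most $5\sqrt K(N+1)^{2m_k}\le N^{Cm_k}$ values.

For fixed $(i,l)$, let $\Upsilon_{il}$ be the maximum of $(X-EX)_+/(\beta^2\sqrt{N\log N})$ over all $k$ and all these triples. By \eqref{block}, $P(\Upsilon_{il}>y)\le\sum_kN^{m_k(C-y^2/2)}$, so $E\Upsilon_{il}\le C$. For every $a$,
\[
|Z_q(x_a^{\otimes q})|\le\sum_{i\ne l}\sum_{k=1}^K\Big(Cq^{3/2}\beta_k\sqrt N+\Upsilon_{il}\beta_k^2\sqrt{N\log N}\Big).
\]
Apply \eqref{beta} and take expectations.
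\end{proof}

\begin{lem}\label{gauss}
$E\|V_{p\infty}\|\le C\ell_p$.
\end{lem}

\begin{proof}
By continuity it suffices to consider a finite set of points $r\in(0,1]^p$. Take $N=2p$. Associate with $r$ the vector $a$ given by $a_j=-\log r_j$ for $j\le p$ and $a_j=0$ otherwise, and likewise $b$ with $s$. For $|h|<p$,
\[
EJ_0(r)J_h(s)=\exp\Big(-|a|_1-|b|_1+\sum_j\min(a_j,b_{j+h})\Big).
\]
Because of the zeros, the indices may be read modulo $N$, and the cyclic sum vanishes for $h=p$. So the covariance \eqref{cov} equals
\[
e^{-|a|_1-|b|_1}\sum_{q\ge1}\frac1{q!}\sum_{h\in\Z_N}\langle x_a,S^hx_b\rangle^q .
\]
Thus $V_{p\infty}$ has the law of $r\mapsto e^{-|a|_1}\sum_qZ_q(x_a^{\otimes q})/\sqrt{q!}$, with independent $Z_q$. Comparing covariances, the family $Z_q(x_a^{\otimes q})$ has the law of the family $m^{q/2}Z_q(x_{a/m}^{\otimes q})$. Apply Lemma \ref{tensor} on each shell $m-1\le|a|_1<m$. The expected maximum is at most
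\[
C\ell_p\sum_{m\ge1}e^{1-m}\sum_{q\ge1}\frac{q^4m^{q/2}}{\sqrt{q!}}.
\]
By the Cauchy--Schwarz inequality the inner sum is at most $\{\sum_qq^8(2/3)^q\}^{1/2}e^{3m/4}$, so the series converges.
\end{proof}

The next lemma controls a perturbation of the transforms at all orders.

\begin{lem}\label{pert}
Let $U_t\in[0,1]$ be $\Omega_{t+1}$-measurable, with density in $[1/\kappa,\kappa]$ given $\Omega_t$. Let $\delta_t\ge0$ be $\Omega_t$-measurable with $\sum_{t\le n}\delta_t^2=O_P(1)$, and let $\gamma\in[1/2,1]$. Then
\[
\max_{p\le n/2}\ \sup_{r\in[0,1]^p}\ \sup_{U'}\ \frac{\sum_{t=p}^n|J_t'(r)-J_t(r)|}{p^\gamma\sqrt n+p^2\log n}=O_P(1).
\]
Here $U'$ ranges over sequences in $[0,1]$ with $|(1-U_t')^\gamma-(1-U_t)^\gamma|\le\delta_t$ for all $t$, and $J'$ is computed from $U'$.
\end{lem}

\begin{proof}
Put $X_t=(1-U_t)^\gamma$ and $z_j=(1-r_j)^\gamma$. If $J_t'(r)\ne J_t(r)$, then the following event $B_t(z)$ occurs:
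\[
X_{t-j+1}\ge z_j-\delta_{t-j+1}\text{ for all }j,\qquad X_{t-j+1}\le z_j+\delta_{t-j+1}\text{ for some }j.
\]
It suffices to bound $\sum_tI(B_t(z))$. Replacing $\delta_t$ by $\min(1,\delta_t+1/n)$, we may restrict $z$ to the grid $\{0,1/n,\dots,1\}^p$. Next replace $\delta_t$ by $\delta_tI(\sum_{i\le t}\delta_i^2\le A)$. For a large constant $A$, this changes the sequence with arbitrarily small probability. So we may assume $\delta_t\le1$ and $\sum\delta_t^2\le A$.

Put $a_j=z_j^{1/\gamma}$ and $\rho_j=\prod_{i<j}(1-a_i/\kappa)$. With $0^0=1$, the density bounds give
\[
P(X_t>z_j|\Omega_t)\le1-a_j/\kappa,\qquad
P(|X_t-z_j|\le\delta_t|\Omega_t)\le4\kappa(a_j^{1-\gamma}\delta_t+\delta_t^{1/\gamma}).
\]
On $B_t(z)$, let $j$ be the least index satisfying the second condition. Then $X_{t-i+1}>z_i$ for $i<j$, and $|X_{t-j+1}-z_j|\le\delta_{t-j+1}$. Conditioning successively on $\Omega_t,\Omega_{t-1},\dots$ yields
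\[
P(B_t(z)|\Omega_{t-p+1})\le4\kappa\sum_{j=1}^p\rho_jE\big(a_j^{1-\gamma}\delta_{t-j+1}+\delta_{t-j+1}^{1/\gamma}\,\big|\,\Omega_{t-p+1}\big).
\]
Telescoping gives $\sum_ja_j\rho_j\le\kappa$. Since $\rho_j\le1$, H\"older's inequality gives $\sum_j\rho_ja_j^{1-\gamma}\le\kappa p^\gamma$. Also $p\delta^{1/\gamma}=(p^\gamma\delta)^{1/\gamma}\le p^\gamma\delta+p^2\delta^2$. Hence, for all $p$ and $z$,
\[
\sum_{t=p}^nP(B_t(z)|\Omega_{t-p+1})\le8\kappa^2(p^\gamma S_1+p^2S_2),\qquad
S_l=\sum_{t=1}^n\max_{1\le i\le t}E(\delta_t^l|\Omega_i).
\]
Doob's $L^2$ inequality gives $ES_1\le2\sqrt{nA}$. His weak type inequality gives
\[
ES_2\le\sum_t\int_0^1\min(1,E\delta_t^2/x)\,dx\le1+A\log n.
\]
Finally, $B_{t-p}(z)\in\Omega_{t-p+1}$. Apply (F4) in each residue class of $t$ modulo $p$, with $x=(p+3)\log(n+1)$. A union bound over classes, grid points and orders shows that, with probability at least $1-1/n$,
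\[
\sum_tI(B_t(z))\le16\kappa^2(p^\gamma S_1+p^2S_2)+p(p+3)\log(n+1)
\]
for all $p$ and all grid points $z$.
\end{proof}

Both lower bounds come from one construction. It uses the classical chi-square mixture method (Ingster and Suslina, 2003).

\begin{lem}\label{mix}
Let $p\ge16000$ and $\ell_p^2\le n/2$. There are finitely many laws $Q_k$ for $(U_1,\dots,U_n)$ with the following properties.
\begin{itemize}
\item[(i)] Their average is within $Cp^{-1/4}$ of the iid uniform law in total variation.
\item[(ii)] Under $Q_k$, the density of $U_t$ given its past lies in $[1/3,3]$, and $\var(\sum_tJ_t(r))\le np$ for all $r\in[0,1]^p$.
\item[(iii)] For each $k$ there is $r\in[0,1]^p$ such that $Q_k(J_t(r)=1)\ge\Pi(r)+c\ell_p/\sqrt n$ for all $p\le t\le n$.
\end{itemize}
\end{lem}

\begin{proof}
Let $d=\lfloor p/4000\rfloor\ge4$ and $\tau=\sqrt{d\log d/n}$. Then $c\ell_p/\sqrt n\le\tau\le1/2$. Cover $\{1,\dots,n\}$ by $m\le n/d$ consecutive blocks of length $2d$, extending the sequence if necessary. Call $t$ an exceedance if $U_t>1-1/d$.

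For each integer $1\le k<d/2$, define a function $f_k$ of a block as follows. If each half of the block contains exactly one exceedance, at times $i$ and $j$, put $f_k=\cos(2\pi k(i-j)/d)$. Otherwise put $f_k=0$. There are at least $d/4$ such functions. Under the uniform law they are centered and orthogonal, and $Ef_k^2\le1/2$.

Under $Q_k$, let the blocks be independent with density $1+\tau f_k$. By orthogonality, the chi-square divergence of the average from the uniform law is at most $(4/d)(1+\tau^2/2)^m\le4/\sqrt d$. This gives (i). Each conditional density is a ratio of two numbers in $[1/2,3/2]$. Also $J_t(r)$ and $J_{t'}(r)$ are independent if $|t-t'|\ge2p$. This gives (ii).

For (iii), choose $A\subset\Z_d$ with $|\sum_{j\in A}e^{2\pi\mathrm ikj/d}|\ge d/\pi$. Such a set exists because the average over $\phi$ of $\sum_j\cos(2\pi kj/d-\phi)_+$ is $d/\pi$. Let $r_j=1-1/d$ if $j\bmod d\in A$, and $r_j=1$ otherwise. Then $\Pi(r)\ge(1-1/d)^p\ge c$. The event $J_t(r)=1$ forbids exceedances at certain times, and
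\[
Q_k(J_t(r)=1)=\Pi(r)\prod_B(1+\tau c_B).
\]
Here $c_B$ is the mean of $f_k$ on block $B$ under the uniform law, given no exceedance at the forbidden times. We have $|c_B|\le1$, and $c_B=0$ if $B$ misses the window $[t-p+1,t]$. If $B$ lies inside the window, the unrestricted times in both halves form the same set $D=\Z_d\setminus(t+1-A)$ modulo $d$. The exponentials sum to zero over $\Z_d$, so
\[
c_B=d^{-2}(1-1/d)^{2|D|-2}\Big|\sum_{j\in D}e^{2\pi\mathrm ikj/d}\Big|^2\ge\frac1{16\pi^2}\ge\frac1{160}.
\]
At least $1600$ blocks lie inside the window, and at most two others meet it. The product is therefore at least $(1+10\tau)(1-\tau)^2\ge1+\tau$.
\end{proof}

\section*{Appendix B: Proofs of the main results}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

\begin{proof}[Proof of Proposition \ref{size}]
(a) Extend $U_t$ to a two-sided sequence and fix $r,s$. We use the martingale approximation of Gordin (1969). Put
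\begin{gather*}
X_t=J_t(r)-J_t(s)-\Pi(r)+\Pi(s),\\
A_t=\sum_{h=1}^pE(X_{t+h}|U_i,\,i\le t),\qquad D_t=X_t+A_t-A_{t-1}.
\end{gather*}
Then $|X_t|\le2$ and $|A_t|\le2p$. The $D_t$ are stationary martingale differences, and $D_t$ is a function of $U_{t-p+1},\dots,U_t$. Partial sums of $X_t$ and $D_t$ differ by at most $4p$. Hence $\|D_t\|_2=d(r,s):=\|V_{p\infty}(r)-V_{p\infty}(s)\|_2$.

Split $\sum_{t=p}^nD_t$ into consecutive blocks of $p$ terms, the last possibly shorter. Each block sum is bounded by $6p$ and has variance equal to its length times $d(r,s)^2$. The odd blocks are independent, and so are the even blocks. Bernstein's inequality gives
\[
\|V_{pn}(r)-V_{pn}(s)\|_m\le C\{\sqrt m\,d(r,s)+mp/\sqrt n\},\qquad m\ge1.
\]
Apply (F1) and Lemma \ref{gauss} to $V_{p\infty}$ on the grid $\{0,1/n,\dots,1\}^p$. The map $\varphi_{k_1}$ is the identity for some $k_1$ with $2^{k_1}\le Cp\log n$. Put $\varphi_{-1}r=0$. Both processes vanish at $0$, and $d(\varphi_0r,0)\le C\ell_p$. By (F2), for all grid points,
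\begin{align*}
|V_{pn}(r)|&\le C\Upsilon\sum_{k=0}^{k_1}\{2^{k/2}d(\varphi_kr,\varphi_{k-1}r)+2^kp/\sqrt n\}\\
&\le C\Upsilon(\ell_p+p^2n^{-1/2}\log n).
\end{align*}
The function $J_t$ is monotone, and $\Pi$ varies by at most $p/n$ on a grid cell. So passing to all $r$ adds at most $p/\sqrt n$.

(b) By enlarging $C$ we may assume $p\ge16000$. Under $Q_k$, at the point in Lemma \ref{mix}(iii), $V_{pn}(r)$ has mean at least $c\ell_p$ and variance at most $2p$. Chebyshev's inequality gives $Q_k(\|V_{pn}\|\le c\ell_p/2)\le C/\log(ep)$. Average over $k$ and use Lemma \ref{mix}(i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{est}]
Since $\hat u=O_P(1)$, we may restrict attention to $|\hat u|\le M$. Part (b) is then Lemma \ref{pert} with $\kappa=1$ and $U_t'=\hat U_t$.

For (a) we combine a grid with a martingale exponential inequality, in the manner of Koul and Ossiander (1994). Put $e_t(r,u)=J_t(r,u)-J_t(r)$. We show by induction on $p$ that
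\begin{equation}\label{ind}
\sup_{r,\,|u|\le M}\Big|n^{-1/2}\sum_{t=p}^ne_t(r,u)-\bar k_p(r)-\bar g_p(r)'u\Big|=o_P(1).
\end{equation}
For $p=0$ all terms are zero. For $p\ge1$,
\[
E(e_t(r,u)|\Omega_t)=\{\eta_t(r_1,u)-r_1\}J_{t-1}(r^-,u)+r_1e_{t-1}(r^-,u).
\]
Also $\bar g_p(r)=g_p(r)+r_1\bar g_{p-1}(r^-)$, and likewise for $\bar k_p$. By Assumption \ref{a2}(c) and induction, \eqref{ind} holds with $e_t$ replaced by its conditional mean.

Since $|\eta_t(s,u)-s|\le2\delta_t$, Lemma \ref{pert} gives, uniformly in $r$ and $u$,
\[
\sum_tE(e_t(r,u)^2|\Omega_t)\le2\sum_t\delta_t+\sum_t|e_{t-1}(r^-,u)|=O_P(\sqrt n).
\]
By Freedman (1975), for a martingale with increments bounded by $2$, the probability that its absolute value exceeds $x$ while its predictable variation is at most $y$ is at most $2\exp\{-x^2/(2y+4x)\}$. Take $x=\eps\sqrt n$ and $y=n^{3/4}$. A union bound proves \eqref{ind} for $r\in\{0,1/n,\dots,1\}^p$ and $u$ in an $n^{-b}$-net of the ball of polynomial size.

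To pass to all $u$, let $\omega_t(s)$ be the inner supremum in Assumption \ref{a2}(b). If $u$ is within $n^{-b}$ of a net point $v$, then $I(U_t(u)\le s)\ne I(U_t(v)\le s)$ implies $|U_t-\eta_t(s,v)|\le\omega_t(s)$. By (F4), with probability tending to one this happens at most $4\sum_t\omega_t(s)+\log^2n$ times, for all net points $v$ and grid values $s$. This bound is uniformly $o_P(\sqrt n)$.

To pass to all $r$, let $\underline r\le r\le\bar r$ be the corners of its grid cell. By monotonicity,
\[
e_t(\underline r,u)-\{J_t(\bar r)-J_t(\underline r)\}\le e_t(r,u)\le e_t(\bar r,u)+\{J_t(\bar r)-J_t(\underline r)\}.
\]
The sum over $t$ of the term in braces is at most $p$ times the largest number of $U_t$ in a grid interval. That number is $O_P(\log n)$ by (F4). Continuity of $\bar k_p$ and $\bar g_p$ completes the induction. Set $u=\hat u$ to obtain the expansion. Joint convergence follows from Assumption \ref{a3} and the asymptotic equicontinuity of each $V_{pn}$.
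\end{proof}

Assumption \ref{a4} implies
\begin{equation}\label{rem}
\max_{p\le p_n}\frac{p^2\log n}{\sqrt n\,\ell_p}\to0.
\end{equation}
Indeed, for $p\le n^{1/4}$ the ratio is at most $n^{-1/8}\log n$, and for larger $p$ its square is at most $4p_n^3\log n/n$. For $k\ge0$ put
\[
M_{kn}=\max\{\|V_{pn}\|/\ell_p:\ 2^k\le p<2^{k+1},\ p\le p_n\},
\]
with $M_{kn}=0$ if there is no such $p$.

\begin{lem}\label{dyad}
Under Assumption \ref{a4}, for all large $n$, all $k\ge0$ and all $x>0$,
\[
EM_{kn}\le C,\qquad P(|M_{kn}-EM_{kn}|>x)\le2e^{-c(k+1)x^2}.
\]
In particular, $\max_{p\le p_n}\|V_{pn}\|/\ell_p=O_P(1)$.
\end{lem}

\begin{proof}
For $p\le p'\le n/2$, appending ones to $r$ gives $\|V_{pn}\|\le\|V_{p'n}\|+2p'/\sqrt n$. Take for $p'$ the largest order in $M_{kn}$. Proposition \ref{size}(a) and \eqref{rem} then bound the mean.

Divide the $U_t$ into at most $2n/2^k$ consecutive blocks of length at most $2^k$. Changing one block affects at most $3\cdot2^k$ summands of each $V_{pn}$ in $M_{kn}$. It therefore changes $M_{kn}$ by at most $3\cdot2^k\sqrt{2/n}/\ell_{2^k}$. The squares of these bounds sum to at most $v=36/(1+k\log2)$. The inequality of McDiarmid (1989) bounds the tail by $2e^{-2x^2/v}$. The last assertion follows by summing over $k$.
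\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{dyad}, Proposition \ref{est}(b) and \eqref{rem} give the first statement in
\begin{equation}\label{tight}
\max_{p\le p_n}\frac{\|\hat V_{pn}\|}{\ell_p+p^\gamma}=O_P(1),\qquad
\sup_p\frac{\|\hat V_{p\infty}\|}{\ell_p+p^\gamma}<\infty\quad\text{a.s.}
\end{equation}
The second follows by applying the portmanteau theorem to finitely many orders at a time.

(a) Let $W_n^K$ and $W^K$ be the processes with all orders above $K$ set to zero. By Proposition \ref{est}(a), $W_n^K\Rightarrow W^K$. By \eqref{tight} and the condition on the weights, $\|W-W^K\|\to0$ a.s., and $\lim_K\limsup_nP(\|W_n-W_n^K\|>\eps)=0$ for every $\eps>0$. Thus $W$ lies in a separable closed subspace and is tight. Testing against bounded Lipschitz functions gives $W_n\Rightarrow W$.

(b) Sufficiency follows from (a) and \eqref{tight}. For necessity, choose $A$ with $\limsup_nP(\Xi_n>A)\le1/10$. For fixed $p$ and large $n$, the event $\Xi_n\le A$ implies $\|\hat V_{pn}-V_{pn}\|\le2A\sqrt p$. By Proposition \ref{size}(b), for every sufficiently large $p$,
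\begin{equation}\label{big}
\liminf_nP\big(\|\hat V_{pn}\|\ge c\ell_p,\ \|\hat V_{pn}-V_{pn}\|\le2A\sqrt p\big)\ge4/5.
\end{equation}
Hence $\|W_n\|=O_P(1)$ forces $\ell_p/w_p$ to be bounded.

Suppose that $W_n$ has a tight weak limit, and fix $\eps>0$. By van der Vaart and Wellner (1996, Theorem 1.5.6), the index set has a partition into a finite number $m$ of cells such that, for large $n$, with probability at least $9/10$, $W_n$ oscillates by at most $\eps$ on every cell. Given $p$, choose a point $(p,r^i)$ in each cell that contains a point of order $p$. Since $\var V_{pn}(r)\le p$, we have $\max_i|V_{pn}(r^i)|\le\sqrt{10mp}$ with probability at least $9/10$. For large $p$, and then large $n$, these two events and the event in \eqref{big} intersect. On the intersection,
\[
c\ell_p\le\eps w_p+(2A+\sqrt{10m})\sqrt p .
\]
Neither $A$ nor $m$ depends on $p$. So $\liminf_pw_p/\ell_p\ge c/\eps$, and $\eps$ is arbitrary.
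\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
(a) Write $q=q_n$. By (R1), (R2), Lemma \ref{pert} and \eqref{rem}, $\|\hat V_{qn}-V^\circ_{qn}\|=O_P(\ell_q)$. Take $r$ at which the expression defining $\Delta_n$ is at least $\Delta_n/2$. By (R3), $|V_{qn}^\circ(r)|\ge\sqrt n\Delta_n/4-O_P(\sqrt q)$. Thus $T_n\ge\sqrt n\Delta_n/(4\ell_q)-O_P(1)$.

(b) For some $p$, the law of $p$ consecutive $U_t^\circ$ is not uniform. So $EJ_t^\circ(r)\ne\Pi(r)$ at some $r$ whose coordinates are not atoms of $U_t^\circ$. For every $\eps>0$,
\[
|I(\hat U_t\le r_j)-I(U_t^\circ\le r_j)|\le I(|U_t^\circ-r_j|\le\eps)+|\hat U_t-U_t^\circ|/\eps .
\]
Average over $t$, apply the ergodic theorem and let $\eps\to0$. This shows that $\hat V_{pn}(r)/\sqrt n\to EJ_t^\circ(r)-\Pi(r)\ne0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Apply Lemma \ref{mix} with $p=q_n$, for large $n$. Draw the presample values from their null law, draw $(U_t)$ independently from $Q_k$, and set $Y_t=F_t^{-1}(U_t|\theta_0)$ recursively. Call the resulting law $Q_k$ as well. With $\theta_n=\theta_0$, it satisfies (R2), (R3) and the bound on $\Delta_n$. The average $\bar Q$ is at total variation distance $o(1)$ from the null law.

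It remains to choose $k$ so that (R1) holds and the power is small. Let $X_n^0=|\hat u|$. For $i\ge1$, let $X_n^i$ be the sum $\sum_t\delta_t^2$ in (R1) with $M=i$. Each of these sequences is tight under the null, hence under $\bar Q$. Choose constants $A_{ij}$, $i\ge0$, $j\ge1$, with $\sup_n\bar Q(X_n^i>A_{ij})\le\eps2^{-i-1}4^{-j}$. By averaging, for each $n$ there is $k$ with
\[
Q_k(\text{reject})+\sum_{i,j}2^jQ_k(X_n^i>A_{ij})\le\bar Q(\text{reject})+\eps\le\alpha+\eps+o(1).
\]
Along this choice, $Q_k(X_n^i>A_{ij})\le(1+\eps)2^{-j}$ for all $i,j$. This gives (R1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{boot}]
By Lemma \ref{dyad}, every subsequence has a further subsequence along which $\max_{k\ge K}EM_{kn}\to\mu_K$ for each $K$. Let $\mu=\lim_K\mu_K$. It suffices to prove the assertions along such a subsequence. Neither it nor $\mu$ depends on the model or on $\theta$.

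Take any $\theta_n\to\theta_0$ and generate the data from the model at $\theta_n$. By Proposition \ref{est}(b) and \eqref{rem},
\begin{multline*}
\Big|\max_{2^K\le p\le p_n}\frac{\|\hat V_{pn}\|}{\ell_p}-\max_{k\ge K}EM_{kn}\Big|\\
\le\max_{k\ge K}|M_{kn}-EM_{kn}|+\Xi_n\{(1+K\log2)^{-1/2}+o(1)\}.
\end{multline*}
By Lemma \ref{dyad}, the right side tends to zero in probability as $n\to\infty$ and then $K\to\infty$. So the orders $p\ge2^K$ in \eqref{Tn} may be replaced by the constant $\mu$. Proposition \ref{est}(a), applied to the remaining orders, gives
\[
T_n\to_dT=\int_0^1\hat V_{1\infty}(r)^2dr+\max\Big\{\mu,\ \sup_p\frac{\|\hat V_{p\infty}\|}{\ell_p}\Big\}.
\]
The limit is finite by \eqref{tight}. Its distribution function $R$ is the same for all sequences $\theta_n$.

We show that $R$ is continuous. The covariance of the Brownian bridge $V_{1\infty}$ has infinite rank, so $\var\hat V_{1\infty}(s)>0$ for some $s$. Let $\zeta$ be the standardized version of $\hat V_{1\infty}(s)$. Write $\hat V_{p\infty}=\zeta v_p+X_p$, where $v_p(r)=\cov(\zeta,\hat V_{p\infty}(r))$. Then $(X_p)_{p\ge1}$ is independent of $\zeta$. The function $v_1$ is continuous and nonzero, so $\int v_1^2>0$. Given $(X_p)$, $T$ is thus the sum of a strictly convex quadratic in $\zeta$ and a convex function of $\zeta$ with values in $[0,\infty]$. It takes each finite value at most twice, so $T$ has no atoms.

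Consequently $\sup_x|R_n(x|\theta_n)-R(x)|\to0$ for every $\theta_n\to\theta_0$. Hence $\sup_x|R_n(x|\hat\theta)-R(x)|=o_P(1)$ whenever $\hat\theta\to\theta_0$ in probability. Under the null this proves the first assertion, and $R_n(T_n|\hat\theta)=R(T_n)+o_P(1)$ is asymptotically uniform. Under the alternatives, $T_n\to\infty$ and so $R_n(T_n|\hat\theta)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prim}]
The gradient of $\sqrt{1-F_t(y|\theta)}$ has norm at most $\xi_t/2$. So $\delta_t\le M\xi_t/(2\sqrt n)$, which gives (a).

By the mean value theorem, $\sqrt n\{\eta_t(s,u)-s\}=-d_t(s^*,\theta^*,\theta_n)'u$, where $|\theta^*-\theta_n|\le M/\sqrt n$ and $|s^*-s|\le M\xi_t/\sqrt n$. Put
\[
\rho_{nt}=\sup_{s,\,|u|\le M}\big|\sqrt n\{\eta_t(s,u)-s\}+d_t(s,\theta_0,\theta_0)'u\big|\le2M\xi_t .
\]
Uniform continuity of $d_t$, stationarity and dominated convergence give $\max_tE\rho_{nt}\to0$. The expression in (b) is at most $n^{-1}\sum_t(n^{-b}\xi_t+2\rho_{nt})=o_P(1)$.

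For (c), Lemma \ref{pert} and the Cauchy--Schwarz inequality give
\[
\sup_{r,u}\,n^{-1}\sum_t\xi_t|J_{t-1}(r^-,u)-J_{t-1}(r^-)|=o_P(1).
\]
So the sum in (c) equals $-n^{-1}\sum_tJ_{t-1}(r^-)d_t(r_1,\theta_0,\theta_0)'u+o_P(1)$, uniformly in $r$ and $u$. The expected oscillation of $J_{t-1}(r^-)d_t(r_1,\theta_0,\theta_0)$ over a cube tends to zero with the side of the cube, uniformly in its position. Applying the ergodic theorem on a finite partition into small cubes gives uniform convergence to $g_p(r)'u$. The same bound shows that $g_p$ is continuous.
\end{proof}

\end{document}
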